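# HARMONIC CUTS AND THE VULNERABILITY OF POWER GRIDS WITH REACTIVE POWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an approximate max-flow min-cut theorem for the coupled AC power flow equations. The model has arbitrary topology, lossless lines, a common voltage band, curtailable generators with active and reactive limits, and lagging loads. It has no shunts or thermal ratings. The obstructions to serving load are *harmonic cuts*: pairs of bus sets measured by the effective conductance between them. Every servable load vector satisfies all harmonic cut inequalities, and every vector that satisfies them is exactly servable after multiplication by an explicit constant $\rho$. This constant depends only on the voltage band and on bounds for the load and generator power factors. It exceeds $0.70$ for the band 0.95–1.05, load power factors at most 0.9, and rated generator power factors at least 0.85. We obtain a polynomial-time $\rho$-approximation for maximum load delivery and the same bound on the gap of its second-order cone relaxation. We also obtain a mixed integer linear program for vulnerability analysis that reports only true blackouts and misses none that would persist if lines and generators were uprated by $1/\rho$. The limit of $\rho$ as the band narrows cannot be improved in polynomial time unless P = NP. With weaker constants, total deliverable load is also described by an effective conductance for lossy lines with a common R/X ratio, leading or lagging power factors of at least $1/\sqrt2$, and generators with comparable active and reactive limits.

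**Key words.** AC power flow, reactive power, load shedding, min-max theorem, effective conductance, approximation algorithm, network vulnerability

**AMS subject classifications.** 90C26, 90C27, 90C35, 90C11, 68W25

## 1. Introduction.

Vulnerability analysis asks for a few power lines whose loss forces a large amount of load to be shed. Even for one fixed set of failed lines, measuring the damage means solving a nonconvex problem. A local solver can exhibit a way to shed load, but it cannot show that the shedding was necessary. A convex relaxation can show that some shedding is necessary, but it cannot show that a contingency is harmless. For ordinary network flows, the max-flow min-cut theorem does both. This article gives an approximate counterpart for AC power flow.

Our starting point is the work of Pinar, Meza, Donde, and Lesieutre [20]. For lossless networks with fixed voltage magnitudes, they found that optimal load shedding splits the grid into a generation-rich region and a load-rich region. They used this to replace the nonlinear problem by a cut problem, network inhibition [19], and assessed the accuracy of the replacement experimentally. The first question they left open is whether a combinatorial structure remains when reactive power is included.

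We show that it does, once the notion of a cut is changed. Ordinary cuts cannot suffice: a path of $m$ identical lines has the same minimum cut as one line, but the lagging load that it can carry within voltage limits decays like $1/m$. A *harmonic cut* consists of a generation-rich set $X$ and a load-rich set $Y$ that need not cover the network. Its capacity is the effective conductance between $X$ and $Y$. Every other bus is counted on the load side with the probability that a random walk from it reaches $Y$ before $X$. Each harmonic cut gives a linear inequality on the loads, and these inequalities define a polytope $\mathcal K$.

Our main result, Theorem 5.1, states that the nonconvex set $\mathcal F$ of AC-servable loads satisfies

$$\rho\,\mathcal K\subseteq\mathcal F\subseteq\mathcal K .$$

It applies to lossless networks without shunts or thermal ratings, with a common voltage band, curtailable generators, and lagging loads. The constant $\rho$ is determined by the band, by an upper bound $\tau$ on the ratio $P/Q$ of each load, and by a lower bound $\kappa\tau$ on the ratio $P^{\max}/Q^{\max}$ of each generator. It does not depend on the number of buses, the topology, or the admittances. The same constant therefore holds after every contingency.

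One linear program then approximates the maximum deliverable load within a factor $\rho$, with every AC constraint satisfied. As the band narrows, $\rho$ tends to $\min\{\kappa,1\}$, and we prove that improving this limit is NP-hard. The bilevel vulnerability problem reduces to a mixed integer linear program (MILP) with one binary variable per line and a guarantee in both directions.

Earlier approaches to vulnerability analysis use linearized active power flow [3, 22], nonlinear programming on the AC equations [9], or convex relaxations [25]. Linear models with reactive power perform well in experiments [8]. AC feasibility is NP-hard on trees [16] and strongly NP-hard in general [4]. Approximation schemes are known for radial networks under additional hypotheses [6] and, with small constraint violations, for bounded treewidth [2]. The classical exactness results for convex relaxations concern radial networks, networks with phase shifters, and direct current networks [12, 18]. Coffrin et al. [7] observed small gaps for the second-order cone (SOC) relaxation of load delivery and asked how to convert its solutions into AC-feasible ones. In our model, multiplying the served loads by $\rho$ suffices.

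The closest analytic results are the fixed point conditions of Bolognani and Zampieri [5] and Wang et al. [26], which guarantee a power flow solution in a network fed by one unlimited slack bus. Related conditions treat decoupled reactive power flow [24] and lossless radial networks [23]. Convex restrictions [15] accommodate operating limits around a given operating point. We use the contraction argument of [5, 26]. The new step is to combine it with a dispatch rule, extracted from the linear model, that shares current among many limited generators. This makes the sufficient condition a fixed multiple of a necessary one. To our knowledge, no network-independent approximation ratio was previously known for AC load shedding on meshed networks with generator limits.

Section 2 introduces harmonic cuts, and section 3 states the power system model. Section 4 proves an exact min-max theorem for a linear model, which section 5 transfers to the AC equations. Section 6 proves the hardness result, and section 7 treats the vulnerability problem. Section 8 concludes.

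## 2. Graphs and harmonic cuts.

Consider a graph, possibly disconnected, with a set $N$ of $n$ buses and with $m$ lines of weights $b_e>0$. Let $A$ be its $m\times n$ incidence matrix, $B=\operatorname{diag}(b)$, and $L=A^TBA$ its Laplacian, so that

$$(Lx)_j=\sum_{e=jk}b_e(x_j-x_k).$$

We write $\mathbf 1$ for the all-ones vector and $x_+$, $x_-$ for the positive and negative parts of $x$. Inequalities between vectors or matrices are entrywise.

LEMMA 2.1. *If $U\subseteq N$ contains no entire connected component and $C\ge0$ is diagonal, then $L_{UU}+C$ has a nonnegative inverse.*

This is standard, since the matrix is positive definite and has nonpositive off-diagonal entries.

A *harmonic cut* is a pair $(X,Y)$ of disjoint, possibly empty, sets of buses whose union meets every component. Its *potential* is the unique vector $h$ with

$$h=0\text{ on }X,\qquad h=1\text{ on }Y,\qquad Lh=0\text{ elsewhere.}$$

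The entry $h_j\in[0,1]$ is the probability that the weighted random walk from $j$ reaches $Y$ before $X$ [10]. Since $Lh\le0$ on $X$ and $Lh\ge0$ on $Y$, the effective conductance between the two sets is

$$\operatorname{Cap}(X,Y)=h^TLh=\sum_{j\in Y}(Lh)_j=\mathbf 1^T(Lh)_+ . \tag{2.1}$$

If $X\cup Y=N$, then $h$ is the indicator of $Y$ and (2.1) is the ordinary cut capacity.

## 3. Problem formulation.

**3.1. Power system model.** Bus $j$ has complex voltage $V_j$, and line $e$ has series admittance $y_e$. There are no shunts. The power injected at bus $j$ is

$$S_j=P_j+iQ_j=\sum_{e=jk}\overline{y_e}\,\bigl(|V_j|^2-V_j\overline{V_k}\bigr). \tag{3.1}$$

Except in section 5.3, lines are lossless: $y_e=-ib_e$, and hence $S_j=iV_j\overline{(LV)_j}$.

We normalize the upper voltage limit to 1 and denote the lower limit by $v$, where $1/\sqrt2\le v<1$. A vector $s\in\mathbb C^n$ of loads is *servable* if there are voltages $V$ and generator outputs $P^g,Q^g$ such that

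$$S_j=P^g_j+iQ^g_j-s_j, \tag{3.2}$$

$$0\le P_j^g\le P_j^{\max},\qquad |Q_j^g|\le Q_j^{\max}, \tag{3.3}$$

$$v\le|V_j|\le1, \tag{3.4}$$

$$\operatorname{Re}\bigl(V_j\overline{V_k}\bigr)\ge0\quad\text{for each line }jk. \tag{3.5}$$

Both generator limits are zero at a bus without a generator. Constraint (3.5) is the $\pi/2$ bound on angle differences used in [20].

The SOC relaxation [7, 13] replaces $|V_j|^2$ and $V_j\overline{V_k}$ by variables $W_j$ and $W_{jk}=\overline{W_{kj}}$, subject to $|W_{jk}|^2\le W_jW_k$. For lossless lines, the bound $\operatorname{Re}W_{jk}\le(W_j+W_k)/2$ gives

$$Q_j=\sum_{e=jk}b_e(W_j-\operatorname{Re}W_{jk})\ \ge\ \tfrac12(LW)_j \tag{3.6}$$

in both the exact and the relaxed model. On trees, this inequality underlies the familiar fact that the linearized DistFlow equations overestimate voltages [1, 12].

**3.2. Severity of a contingency.** Bus $j$ demands $P^d_j+iQ^d_j$, and any fraction $z_j\in[0,1]$ of this demand may be served. The *maximum deliverable load* is

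$$T=\max\Bigl\{\sum_jz_jP_j^d:\ z\in[0,1]^n,\ \bigl(z_j(P^d_j+iQ^d_j)\bigr)_j\text{ is servable}\Bigr\}.$$

We write $T_{\rm soc}$ for the value of the SOC relaxation. For a set $F$ of failed lines, the *severity* $\operatorname{sev}(F)$ is $\mathbf 1^TP^d-T$, with $T$ computed in the network without $F$.

Except in section 5.3, loads are lagging. That is, for some $\tau>0$,

$$Q_j^d\ge0,\qquad P_j^d=t_jQ_j^d,\qquad 0\le t_j\le\tau . \tag{3.7}$$

A served load is then determined by its reactive part. Define

$$\mathcal F=\bigl\{q\ge0:\ \bigl(q_j(t_j+i)\bigr)_j\text{ is servable}\bigr\},$$

and define $\mathcal F_{\rm soc}$ likewise. Where indicated, we also assume that for some $\kappa>0$,

$$P_j^{\max}\ge\kappa\tau\,Q_j^{\max}\quad\text{for all }j. \tag{3.8}$$

Thus $\kappa\ge1$ means that the rated power factor of every generator is at least that of every load.

**3.3. The vulnerability problem.** Given a threshold $S_0>0$, we seek

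$$k_{\rm AC}=\min\{|F|:\operatorname{sev}(F)\ge S_0\},$$

with the convention $\min\emptyset=\infty$. This is a bilevel problem with a nonconvex inner level.

## 4. A min-max theorem for a linear model.

For a vector $G\ge0$ of supplies and a number $\delta>0$, let

$$\mathcal K(G,\delta)=\{q\ge0:\ Lx\ge q-G\text{ for some }x\in[0,\delta]^n\}. \tag{4.1}$$

We call $x$ a *witness* for $q$. It plays the role of the voltage drop. The polytope is closed under decreasing $q$ within the nonnegative orthant, and it grows with $G$ and $\delta$. Also, $\mathcal K(\lambda G,\lambda\delta)=\lambda\mathcal K(G,\delta)$ for $\lambda>0$.

**4.1. Decomposition into three regions.** The following theorem is the analogue, for flows driven by a bounded potential, of Gale's supply and demand theorem [11]. Its proof solves a discrete double obstacle problem.

THEOREM 4.1. *For every demand vector $D\ge0$,*

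$$\min_{q\in\mathcal K(G,\delta),\ q\le D}\mathbf 1^T(D-q)=\max_{(X,Y)}\Bigl[h^T(D-G)-\delta\operatorname{Cap}(X,Y)\Bigr], \tag{4.2}$$

*where the maximum is over harmonic cuts and $h$ is the potential of $(X,Y)$. In particular, a vector $q\ge0$ lies in $\mathcal K(G,\delta)$ if and only if*

$$h^Tq\le h^TG+\delta\operatorname{Cap}(X,Y)\quad\text{for every harmonic cut }(X,Y). \tag{4.3}$$

*Proof.* Let $q\le D$ have witness $x$, and let $(X,Y)$ be a harmonic cut. By (2.1),

$$\mathbf 1^T(D-q)\ge h^T(D-q)\ge h^T(D-G)-x^TLh\ge h^T(D-G)-\delta\operatorname{Cap}(X,Y). \tag{4.4}$$

To obtain equality, let $x$ minimize $\frac12x^TLx-(D-G)^Tx$ over $[0,\delta]^n$. The objective is affine under adding a constant on one component. We may therefore choose $x$ so that every component has a bus at one of the bounds. Then $X=\{j:x_j=0\}$ and $Y=\{j:x_j=\delta\}$ form a harmonic cut. The optimality conditions are

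$$Lx\ge D-G\text{ on }X,\qquad Lx\le D-G\text{ on }Y,\qquad Lx=D-G\text{ elsewhere.}$$

Put $q=G+Lx$ on $Y$ and $q=D$ elsewhere. Since $x$ is maximal on $Y$, we have $Lx\ge0$ there. Hence $0\le q\le D$, and $x$ is a witness for $q$.

The first inequality in (4.4) is now tight because $D-q$ is supported on $Y$. The second is tight because $Lx=q-G$ outside $X$. The third is tight because $x=0$ on $X$ and $x=\delta$ on $Y$. This proves (4.2). Taking $D=q$ in (4.2) gives (4.3). ∎

The proof describes an optimal shedding strategy for the linear model. In $X$, voltages are at their upper limit, and only there can supply go unused. In $Y$, voltages are at their lower limit, and only there is load shed. In the corridor between them, all supply is used and all demand is met. When the corridor is empty, the bracket in (4.2) is a load/generation mismatch minus a cut capacity, as in [20, eq. (5.11)].

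**4.2. A dispatch rule.** In an AC solution, each load current has its own phase. We need a linear rule that assigns these currents to generators and keeps voltage drops and generator currents bounded for all choices of phases. The next lemma provides one. The minimal witness in its proof is the odometer of the filling scheme, or divisible sandpile [17, 21].

LEMMA 4.2. *Let $q\in\mathcal K(G,\delta)$. There are nonnegative $n\times n$ matrices $Z$ and $\Pi$ with*

$$LZ=\operatorname{diag}(q)-\Pi,\qquad Z\mathbf 1\le\delta\mathbf 1,\qquad \Pi\mathbf 1\le G. \tag{4.5}$$

*Moreover, there is a set $U$ containing no entire component such that row $j$ of $Z$ is zero for $j\notin U$, and row $j$ of $\Pi$ is $c_j$ times row $j$ of $Z$ for $j\in U$, where $c_j\ge0$. For rational data, these objects can be computed in polynomial time.*

*Proof.* By linear programming, choose a witness $x$ that minimizes $\mathbf 1^Tx$. Let $U=\{j:x_j>0\}$. No component lies in $U$, since otherwise we could subtract a constant on it. Also $(Lx)_j=q_j-G_j$ for $j\in U$. Indeed, if this constraint were slack we could decrease $x_j$, which does not decrease any other entry of $Lx$.

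Put $c_j=G_j/x_j$ for $j\in U$ and $C=\operatorname{diag}(c_j)$. Then $(L_{UU}+C)x_U=q_U$. Define

$$Z_{UU}=(L_{UU}+C)^{-1}\operatorname{diag}(q_U),$$

and let all other entries of $Z$ be zero. Lemma 2.1 gives $Z\ge0$, and $Z\mathbf 1=x$.

Set $\Pi=\operatorname{diag}(q)-LZ$, so that $\Pi\mathbf 1=q-Lx\le G$. For $j\in U$, the definition of $Z$ shows that row $j$ of $\Pi$ is $c_j$ times row $j$ of $Z$. For $j\notin U$, row $j$ of $-LZ$ is a nonnegative combination of the rows of $Z$ at the neighbors of $j$. Hence $\Pi\ge0$. ∎

Electrically, generators outside $U$ hold their voltage fixed, while generator $j\in U$ behaves as a voltage source behind a susceptance $c_j$.

## 5. From harmonic cuts to AC power flow.

**5.1. The main theorem.** Define

$$\beta=\frac{1-v^2}{2},\qquad \sigma=\sqrt{1+\tau^2},\qquad \rho_0=\frac{2}{1+\sqrt{1+4\beta\sigma^2/v^2}}.$$

Thus $\rho_0$ is the positive root of

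$$\rho_0+\rho_0^2\,\beta\sigma^2/v^2=1. \tag{5.1}$$

Let $\mathcal K=\mathcal K(Q^{\max},\beta)$ and $\widehat G_j=\min\{\rho_0Q_j^{\max},\,vP_j^{\max}/\tau\}$.

THEOREM 5.1. *In the lossless model of section 3, with loads satisfying (3.7),*

$$\mathcal K(\widehat G,\rho_0\beta)\subseteq\mathcal F\subseteq\mathcal F_{\rm soc}\subseteq\mathcal K. \tag{5.2}$$

*If the generators also satisfy (3.8), then*

$$\rho\,\mathcal K\subseteq\mathcal F\subseteq\mathcal F_{\rm soc}\subseteq\mathcal K,\qquad\text{where }\rho=\min\{\rho_0,\kappa v\}. \tag{5.3}$$

*Proof.* Under (3.8) we have $\widehat G\ge\rho Q^{\max}$, so (5.3) follows from (5.2). The middle inclusion in (5.2) is immediate. For the last one, take a relaxed solution serving $q$ and put $x=(\mathbf 1-W)/2\in[0,\beta]^n$. By (3.6),

$$Lx\ge q-Q^g\ge q-Q^{\max}.$$

It remains to construct an AC solution for a given $q\in\mathcal K(\widehat G,\rho_0\beta)$. Take $Z,\Pi,U,c$ from Lemma 4.2, and set $c_j=0$ outside $U$.

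*Step 1: the power flow equations.* Let $r=\rho_0\beta\sigma/v$ and

$$\Omega=\{V\in\mathbb C^n:\ |V_j-1|\le r,\ \operatorname{Re}V_j\ge v\text{ for all }j\}.$$

For $V\in\Omega$, define $\xi_j(V)=(1+it_j)/\overline{V_j}$. Since $|1/\overline{V_j}-1|\le r/v$, equation (5.1) gives

$$|\xi_j|\le\sigma/v,\qquad|\operatorname{Re}\xi_j|\le1+\sigma r/v=1/\rho_0. \tag{5.4}$$

Consider the map $V\mapsto V'=\mathbf 1-Z\xi(V)$. The matrix $Z$ is nonnegative, with row sums at most $\rho_0\beta$. Hence

$$|V_j'-1|\le r,\qquad\operatorname{Re}V'_j\ge1-\beta=(1+v^2)/2\ge v,$$

so the map sends $\Omega$ into itself. In the maximum norm, its Lipschitz constant is at most $\mu=\rho_0\beta\sigma/v^2$. By (5.1) and $v^2\ge1/2$,

$$\mu^2=(1-\rho_0)\beta/v^2\le1/2.$$

The map therefore has a fixed point $V\in\Omega$.

Let $J=\Pi\xi(V)$. By (4.5), $(LV)_j=J_j-q_j\xi_j$, and so

$$S_j=iV_j\overline{J_j}-q_j(t_j+i).$$

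Thus (3.2) holds with generator outputs $iV_j\overline{J_j}$. Outside $U$ we have $V_j=1$, and in $U$ we have $J_j=c_j(1-V_j)$. In both cases,

$$P_j^g=\operatorname{Im}J_j,\qquad Q_j^g=\operatorname{Re}J_j-c_j|1-V_j|^2. \tag{5.5}$$

*Step 2: voltage limits.* The lower limit holds because $V\in\Omega$. Put $W_j=|V_j|^2$. For $j\in U$, (3.6) and (5.5) give

$$\tfrac12(LW)_j\le Q_j\le Q_j^g=c_j(\operatorname{Re}V_j-W_j)\le\tfrac12c_j(1-W_j).$$

Since $W=1$ outside $U$, this says that $(L_{UU}+C)(\mathbf 1-W)_U\ge0$. By Lemma 2.1, $W\le\mathbf 1$.

*Step 3: reactive limits.* From $|V_j|\le1$ we get $|1-V_j|^2\le2\operatorname{Re}(1-V_j)$. For $j\in U$, (5.5) therefore gives $-\operatorname{Re}J_j\le Q_j^g\le\operatorname{Re}J_j$. For $j\notin U$, we have $Q_j^g=\operatorname{Re}J_j$. In either case, (4.5) and (5.4) yield

$$|Q_j^g|\le|\operatorname{Re}J_j|\le\widehat G_j/\rho_0\le Q_j^{\max}.$$

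*Step 4: angle limits.* Let $\theta_j=\arg V_j\in(-\pi/2,\pi/2)$. Then

$$P_j=\sum_{e=jk}b_e|V_j||V_k|\sin(\theta_j-\theta_k). \tag{5.6}$$

Suppose that the largest angle is positive and is attained at $j$. Then $j\in U$, and every term of (5.6) is nonnegative. On the other hand, $P_j=-c_j\operatorname{Im}V_j-t_jq_j\le0$. So all neighbors of $j$ have the same angle as $j$. Repeating the argument places an entire component in $U$, a contradiction. Hence all angles lie in $(-\pi/2,0]$, and (3.5) holds strictly.

*Step 5: active limits.* For $j\in U$, Step 4 gives $P_j^g=-c_j\operatorname{Im}V_j\ge0$. For $j\notin U$, the angle $\theta_j=0$ is maximal, so $P_j^g\ge P_j\ge0$ by (5.6). Finally,

$$\operatorname{Im}\xi_k=\frac{t_k\operatorname{Re}V_k+\operatorname{Im}V_k}{|V_k|^2}\le\frac\tau v\quad\text{for all }k.$$

Therefore $P_j^g=\operatorname{Im}J_j\le\widehat G_j\tau/v\le P_j^{\max}$. ∎

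**5.2. Approximation and accuracy.** The proof is constructive, which gives the following consequence.

COROLLARY 5.2. *Under (3.7) and (3.8), let $q$ maximize $t^Tq$ over $q\in\mathcal K$, $q\le Q^d$, and let $T_H$ be the optimal value. Then $\rho q\in\mathcal F$ and*

$$\rho\,T_H\le T\le T_{\rm soc}\le T_H.$$

*The vector $q$ can be found in polynomial time. Voltages serving $\rho q$ can be computed to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations of the map in Step 1. The loads served by any solution of the SOC relaxation also become AC-servable when multiplied by $\rho$.*

*Proof.* Apply (5.3), the description (4.1) of $\mathcal K$, and the bound $\mu\le1/\sqrt2$. ∎

For rational arithmetic, $\rho$ may be replaced by any smaller positive rational.

As an example, the band 0.95–1.05 corresponds to $v=19/21$. For load power factors at most 0.8, 0.9, and 0.95, the constant $\rho_0$ exceeds 0.80, 0.70, and 0.59, respectively. With load power factors at most 0.9 and rated generator power factors at least 0.85, we have $\kappa>0.78$ and $\rho>0.70$. For fixed $\tau$ and $\kappa$,

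$$\rho\to\min\{\kappa,1\}\quad\text{as }v\to1. \tag{5.7}$$

So when $\kappa\ge1$, harmonic cuts are asymptotically exact, uniformly over all networks.

For no values of $v,\tau,\kappa$ can the constant in (5.3) be raised above $\rho/v$. Two examples show this.

- Take one bus with $Q^{\max}=1$, $P^{\max}=\kappa\tau$, and $t=\tau$. Then $q=1$ lies in $\mathcal K$, and $\lambda q\in\mathcal F$ requires $\lambda\le\kappa$.
- Take one unit line. Place a generator with $Q^{\max}=\beta$ and large $P^{\max}$ at one end, and the load $q=\beta$, $t=\tau$ at the other. Then $q\in\mathcal K$. Serving $\lambda q$ requires a current of at least $\lambda\beta\sigma$, whose square is the reactive loss. Hence $\lambda+\lambda^2\beta\sigma^2\le1$, which by (5.1) implies $v\lambda\le\rho_0$.

Thermal ratings can be included at a price that depends on the ratings. Suppose that each line may carry a current of at least $\eta b_e$. Then (5.3) remains valid with $\rho$ replaced by

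$$\rho'=\min\{\rho,\ \eta v/(\sqrt2\,\beta\sigma)\}.$$

To see this, run the proof with Lemma 4.2 applied to $\mathcal K(\rho'Q^{\max},\rho'\beta)$. All the numbers $1-V_j$ lie in the closed first quadrant and have modulus at most $\rho'\beta\sigma/v$. Hence $|V_j-V_k|\le\eta$.

**5.3. Lossy lines and other power factors.** The constant $\rho$ tends to zero as loads approach unity power factor. The total deliverable load still has a network-independent description in that regime.

Add a source joined to each bus $j$ by an edge of weight $P_j^{\max}$, and a sink joined to each bus $j$ by an edge of weight $P^d_j$. This is the graph whose minimum cut is used in [20]. We use instead its source–sink effective conductance,

$$\Phi=\min_{h\in[0,1]^n}\Bigl[h^TLh+\sum_jP_j^{\max}h_j^2+\sum_jP_j^d(1-h_j)^2\Bigr]. \tag{5.8}$$

THEOREM 5.3. *Let $y_e=b_ee^{-i\psi}$ with a common angle $\psi\in[0,\pi/2]$. Suppose that $|Q^d_j|\le P_j^d$ and $P_j^{\max}/\lambda\le Q_j^{\max}\le\lambda P_j^{\max}$ for all $j$, where $\lambda\ge1$. Then*

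$$\alpha\,\Phi\le T\le T_{\rm soc}\le2\max\{5,2+\lambda\}\,\Phi,\qquad\text{where }\alpha=\frac v{\sqrt2}\min\Bigl\{\frac{1-v}2,\frac1\lambda\Bigr\}.$$

*Proof.* We begin with the lower bound. By Theorem 4.1, there are $p\in\mathcal K(P^{\max},1)$ with $p\le P^d$ and a harmonic cut with potential $h$ such that

$$\mathbf 1^Tp=\sum_jP_j^d(1-h_j)+\sum_jP_j^{\max}h_j+h^TLh\ge\Phi.$$

Apply Lemma 4.2 to $p$. Write $Q^d_j=u_jP_j^d$ with $|u_j|\le1$, and put

$$\xi_j(V)=\alpha e^{i\psi}(1-iu_j)/\overline{V_j}.$$

Let each $V_j$ range over the closed disc with center $(1+v)/2$ and radius $(1-v)/2$. On this disc, $v\le|V_j|\le1$ and $|\arg V_j|<\pi/8$, so (3.4) and (3.5) hold. Since $|\xi_j|\le\sqrt2\alpha/v\le(1-v)/2$, the map $V\mapsto\frac{1+v}2\mathbf 1-Z\xi(V)$ preserves the product of the discs. Its Lipschitz constant is at most $(1-v)/(2v)<1$, so it has a fixed point.

Now $S_j=e^{i\psi}V_j\overline{(LV)_j}$. By (4.5), the fixed point serves the loads $\alpha p_j(1+iu_j)$ with generator outputs

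$$P_j^g+iQ_j^g=\alpha\sum_k\Pi_{jk}(1+iu_k)V_j/V_k.$$

Every nonzero term has argument of absolute value less than $\pi/2$, so $P_j^g\ge0$. The modulus of the output is at most $\sqrt2\alpha P^{\max}_j/v\le P_j^{\max}/\lambda$. Hence (3.3) holds, and $T\ge\alpha\Phi$.

For the upper bound we use a discrete Caccioppoli estimate. Take a relaxed solution serving active loads $p$, and let $h$ attain (5.8). Put $\varphi=\psi-\arctan\frac12$, so that $\cos\varphi\ge1/\sqrt5$. Line $e=jk$ contributes to $\sum_jh_j^2(2P_j+Q_j)$ the amount

$$\sqrt5\,b_e\Bigl[(h_j^2W_j+h_k^2W_k)\cos\varphi-\operatorname{Re}\bigl((e^{i\varphi}h_j^2+e^{-i\varphi}h_k^2)W_{jk}\bigr)\Bigr]. \tag{5.9}$$

We have $h_j^2W_j+h_k^2W_k\ge2h_jh_k|W_{jk}|$ and $|W_{jk}|\le1$. Also, as squaring shows,

$$|e^{i\varphi}h_j^2+e^{-i\varphi}h_k^2|=\sqrt{(h_j^2-h_k^2)^2+4h_j^2h_k^2\cos^2\varphi}\le2h_jh_k\cos\varphi+\frac{(h_j-h_k)^2}{\cos\varphi}.$$

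Thus (5.9) is at least $-5b_e(h_j-h_k)^2$. The hypotheses give $2P_j+Q_j\le(2+\lambda)P_j^{\max}-p_j$, and so

$$\sum_jp_jh_j^2\le(2+\lambda)\sum_jP_j^{\max}h_j^2+5h^TLh.$$

Summing the inequality $p_j\le2p_jh_j^2+2P_j^d(1-h_j)^2$ over $j$ completes the proof. ∎

## 6. Limits of approximation.

When $\kappa<1$, the limit (5.7) is less than 1. Since $\mathcal K$ ignores active generation limits, one might expect a richer tractable model to do better. In the worst case, none does.

THEOREM 6.1. *Fix rational numbers $\tau>0$ and $0<\kappa<\kappa'\le1$. There is $v_0<1$ such that, for every fixed $v\in[v_0,1)$, it is NP-hard to approximate $T$ within a factor $\kappa'$ on lossless networks satisfying (3.7) and (3.8). This holds even if $t_j=\tau$ at every bus.*

*Proof.* We reduce from 3-SAT, encoding truth values by flows that circulate around rings [14]. Choose a rational $\varepsilon>0$, an integer $M\ge3$, and a rational $b_0$ such that

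$$\kappa(1+\varepsilon)+3\varepsilon<\kappa',\qquad\tau\tan\frac\pi{2M}\le\varepsilon,\qquad(1-\kappa)\tau\le b_0\sin\frac\pi M\le\tau.$$

*Gadgets.* An *ideal state* of a gadget is a voltage vector that is feasible for the isolated gadget with $v=1$, for some choice of served fractions.

For $\ell\ge2$, the *ring* $R_\ell$ is a cycle of $2\ell$ unit lines without loads. Each bus has a generator with $P^{\max}=\tau Q^{\max}$, where $Q^{\max}$ is rational and

$$2-2\cos(\pi/\ell)\le Q^{\max}<2-2\cos(2\pi/\ell).$$

In an ideal state, the active injections are nonnegative and sum to zero, so they all vanish. The angle increments around the ring then have equal sines, and by (3.5) they are equal. Their common value is a multiple of $\pi/\ell$, and the reactive limit restricts it to $0$ or $\pm\pi/\ell$. All three values are feasible. Hence an ideal state is either constant or has opposite voltages at opposite buses.

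The *star* has a center $o$ joined to three leaves by unit lines. Each of its four buses has demand $1+i/\tau$ and a generator with $Q^{\max}=3+1/\tau$ and $P^{\max}=3\tau+3$. Its ideal states are exactly the vectors of unit-modulus voltages that satisfy (3.5) and

$$\sum_{\text{leaves }k}\operatorname{Im}\bigl(V_o\overline{V_k}\bigr)\ge-1. \tag{6.1}$$

A *tie* between buses $j$ and $k$ is a new bus, without load or generator, joined to $j$ and $k$ by two equal lines. Its voltage must be $(V_j+V_k)/2$. By (3.4) and the parallelogram law,

$$|V_j-V_k|\le\eta:=2\sqrt{1-v^2}. \tag{6.2}$$

If $V_j=V_k$, the tie carries no current.

*The network.* The core consists of two buses $u,w$ joined by a line of susceptance $b_0$. Bus $u$ has a generator with $Q^{\max}=1$ and $P^{\max}=\tau$. Bus $w$ has demand $\tau+i$ and a generator with $Q^{\max}=1+\varepsilon$ and $P^{\max}=\kappa\tau(1+\varepsilon)$. Given a formula with $K$ clauses, add the following gadgets.

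- One ring $R_M$, with buses $r_0,\dots,r_{2M-1}$. Tie $r_0$ to $u$ and $r_1$ to $w$.
- For each variable, a ring $R_2$, with buses $a_0,\dots,a_3$. Tie $a_0$ to $u$ and $a_2$ to $r_M$. Bus $a_1$ represents the variable, and $a_3$ represents its negation.
- For each clause, a star. Tie its center to $u$ and its leaves to the buses of its three literals.

Multiply all susceptances, limits, and demands in the rings and stars by $\omega=\varepsilon\tau/(4K)$. Their total active demand is then $\varepsilon\tau$. Give each tie line the susceptance $\min\{\omega,1\}/n_T$, where $n_T$ is the number of ties. The instance has polynomial size and satisfies (3.7) and (3.8).

*A satisfiable formula gives $T\ge\tau$.* Set $V_u=1$, $V_w=e^{-i\pi/M}$, and $V_{r_j}=e^{-i\pi j/M}$. Give each variable ring the state $(1,-i,-1,i)$ or $(1,i,-1,-i)$, so that true literals have voltage $-i$. Extend the voltages by equality across ties. Every clause has a true literal, so (6.1) holds.

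The core line delivers active power $b_0\sin(\pi/M)\in[(1-\kappa)\tau,\tau]$. At each end it draws reactive power

$$b_0(1-\cos(\pi/M))=b_0\sin(\pi/M)\tan(\pi/2M)\le\varepsilon.$$

The generator at $w$ can supply the rest of the demand at $w$, so $T\ge\tau$.

*If $T>(\kappa(1+\varepsilon)+3\varepsilon)\tau$, the formula is satisfiable.* By (6.2), the total power that the ties exchange with any one bus of the core or of a gadget has modulus at most $\min\{\omega,1\}\eta$. After rescaling to unit size, each ring and star therefore satisfies its own constraints up to a power mismatch of at most $\eta$ per bus.

Fix $\zeta>0$. If $v$ is close enough to 1, the voltages of every such gadget are within $\zeta$ of an ideal state. Otherwise there would be counterexamples with $v\to1$. Their variables are bounded and their constraints are closed, so a subsequence would converge to an ideal state, a contradiction. There are only three gadget types, so the required closeness does not depend on the formula.

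Choose $\zeta$, and then $v_0$, so that $\zeta$ and $\eta$ are sufficiently small compared with $\min\{1,\varepsilon\tau,\varepsilon\tau/b_0\}$. The implied constants below are absolute.

In an optimal solution, bus $w$ imports more than $2\varepsilon\tau$ of active power, and more than $\varepsilon\tau$ of it arrives over the core line. Hence $|V_u-V_w|>\varepsilon\tau/b_0$. The ideal state near $R_M$ is therefore nonconstant, and $V_{r_M}=-V_u+O(\zeta+\eta)$.

It follows that the ideal state near each variable ring is nonconstant too. One of its two literal buses is within $O(\zeta+\eta)$ of $-iV_u$, and the other is within $O(\zeta+\eta)$ of $iV_u$. Declare the first literal true. If a clause had three false literals, the sum in (6.1) for the ideal state near its star would be $-3+O(\zeta+\eta)<-1$, which is impossible. So the formula is satisfiable.

An approximation within a factor $\kappa'$ distinguishes the two cases. ∎

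The same reduction shows that, unless NP = coNP, no system of polynomial-size, efficiently checkable certificates for upper bounds on $T$ is always accurate within a factor $\kappa'$. In the narrow-band limit, the harmonic cut inequalities therefore have the best possible worst-case ratio among such certificates.

## 7. Solving the vulnerability problem.

**7.1. A MILP formulation.** Let $L_F$ and $\mathcal K_F$ refer to the network without the lines in $F$. The severity of $F$ in the linear model is

$$H_F(G,\delta)=\min\{t^T(Q^d-q):\ q\in\mathcal K_F(G,\delta),\ q\le Q^d\}.$$

If all loads have $t_j=\tau$, this is $\tau$ times the harmonic cut maximum in (4.2), with $D=Q^d$. In general, we dualize the constraint $L_Fx\ge q-G$ and minimize over $0\le q\le Q^d$ and $x\in[0,\delta]^n$. Linear programming duality gives

$$H_F(G,\delta)=\max_{h\ge0}\Bigl[\sum_j\min\{P_j^d,Q_j^dh_j\}-G^Th-\delta\,\mathbf 1^T(L_Fh)_+\Bigr]. \tag{7.1}$$

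We may restrict $h$ to $[0,\tau]^n$. Indeed, let $h'_j=\min\{h_j,\tau\}$. Replacing $h$ by $h'$ leaves the first sum unchanged and does not increase $G^Th$. Where $h_j\ge\tau$ we have $(L_Fh')_j\ge0$, and elsewhere $(L_Fh')_j\ge(L_Fh)_j$. Thus $(L_Fh')_-\le(L_Fh)_-$. The positive and negative parts of a vector in the range of $L_F$ have equal sums, so $\mathbf 1^T(L_Fh)_+$ does not increase either.

Let $\gamma_e=1$ indicate that line $e$ fails. The *harmonic inhibition problem* is

$$\min_{\gamma,h,f,a,w}\quad\mathbf 1^T\gamma \tag{7.2}$$

$$\text{s.t.}\quad\mathbf 1^Ta-G^Th-\delta\,\mathbf 1^Tw\ge S_0, \tag{7.3}$$

$$a_j\le P^d_j,\qquad a_j\le Q_j^dh_j, \tag{7.4}$$

$$w\ge A^TBf,\qquad w\ge0, \tag{7.5}$$

$$|f_e-(Ah)_e|\le\tau\gamma_e,\qquad|f_e|\le\tau(1-\gamma_e), \tag{7.6}$$

$$h\in[0,\tau]^n,\qquad\gamma\in\{0,1\}^m. \tag{7.7}$$

Constraints (7.6) say exactly that $f_e=(Ah)_e$ on working lines and $f_e=0$ on failed lines. Hence $A^TBf=L_Fh$. By (7.1), the indicator of $F$ extends to a feasible solution if and only if $H_F(G,\delta)\ge S_0$. Denote the optimal value by $k_H(G,\delta)$.

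**7.2. The guarantee.** The *uprated grid* has the same demands and voltage band as the original grid, with all susceptances and generator limits divided by $\rho$. Its quantities carry a superscript $+$.

THEOREM 7.1. *In the lossless model under (3.7) and (3.8), every set $F$ of lines satisfies*

$$\operatorname{sev}^+(F)\le H_F(Q^{\max},\beta)\le\operatorname{sev}(F)\le H_F(\widehat G,\rho_0\beta).$$

*Consequently, for every threshold $S_0$,*

$$k_H(\widehat G,\rho_0\beta)\le k_{\rm AC}\le k_H(Q^{\max},\beta)\le k^+_{\rm AC}.$$

*Proof.* The second and third inequalities of the first display follow from (5.2), applied to the network without $F$. By (4.1), the outer polytope of the uprated grid is $\rho^{-1}\mathcal K_F(Q^{\max},\beta)$. By (5.3), that grid can therefore serve every vector in $\mathcal K_F(Q^{\max},\beta)$, which gives the first inequality. The second display follows by comparing the families of sets $F$ that reach the threshold. ∎

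With parameters $(Q^{\max},\beta)$, every feasible solution of the MILP is a true AC blackout of severity at least $S_0$. Every contingency that would still cause such a blackout in the uprated grid is feasible for the MILP.

With parameters $(\widehat G,\rho_0\beta)$, the MILP certifies security. If its value exceeds $k$, then after any $k$ or fewer line failures there is an exact AC operating point that sheds less than $S_0$.

## 8. Conclusions and future work.

Load shedding keeps a combinatorial structure when reactive power is included. The two regions of the fixed-voltage theory become separated by a corridor, and cut capacity becomes effective conductance. For lossless networks with lagging loads and the power factor bounds (3.7) and (3.8), the resulting inequalities determine the servable loads up to a network-independent constant. They yield an approximation algorithm whose narrow-band ratio is optimal unless P = NP, and a single-level formulation of vulnerability analysis.

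The results have limits. The approximation ratio concerns load served. For load shed and for the number of failed lines, the guarantee is the comparison in Theorem 7.1, which is not a ratio within one fixed grid. The analysis is static. We have not treated line charging, minimum generator outputs, or unequal R/X ratios, and thermal ratings enter only through a constant that depends on them.

It would be useful to know which of these features can be added while keeping a constant independent of the network. The best polynomial-time ratio for a fixed voltage band also remains open. Finally, we have not tested (7.2)–(7.7) computationally. Its size is linear in that of the grid, as is the size of the network inhibition MILP of [20], and a comparison of the two on large systems is a natural next step.
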